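# The Price of Incremental Stability in NARX Models of Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability constraints are often imposed on identified nonlinear models without knowing how much accuracy they cost. This article studies the cost for scalar NARX models of unrestricted order that are exponentially incrementally input-to-state stable with respect to both the input and the prediction error. If the gain is not limited, the cost is zero. For every stationary ergodic input-output process with square-integrable output, a single stable model comes arbitrarily close to both the least mean-square prediction error and the least mean-square causal simulation error. This holds even for chaotic data, and the model can be a finite cascade of the contractive kernel predictors of Scandella, Bin and Parisini. If the incremental $\ell^\infty$ gain is limited to $\gamma$, and the data come from a NARX system with a bounded Lipschitz predictor and Gaussian noise, the least excess mean-square prediction error is at most $\gamma^{-2/3}$, up to logarithmic factors. The exponent $2/3$ is exact for every such system that is ergodic, runs in open loop, and has a Lipschitz gradient and a positive Lyapunov exponent. The results concern achievable accuracy; no training algorithm for the cascades is given.

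## I. Introduction

An identified model is usually asked both to predict the next output and to simulate the system in free run. Stability connects the two tasks. If the model is incrementally input-to-state stable (δISS) [2] with respect to its prediction error, then that error does not accumulate in simulation. Scandella, Bin and Parisini [1] built on this observation a kernel method for nonlinear autoregressive models with exogenous input (NARX), in which a norm constraint makes the predictor a contraction. They leave open how much accuracy the constraint loses and whether the loss can be avoided. Behind these questions lies one that does not depend on the method: how much accuracy does stability itself cost?

For linear time-series models it costs nothing. When the covariance matrices are nonsingular, the optimal prediction-error filter is minimum phase [3], although this can fail at a fixed order once an input is present [4]. The optimal nonlinear predictor has no such property. Feeding the conditional mean back to itself can produce multistable or chaotic dynamics. Wiener's attempt to represent regular processes causally through independent innovations also fails in general [5], [6].

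Work on the nonlinear case has mostly supplied sufficient conditions and parameterizations [1], [7]–[9]. The model class closest to ours is that of [10], where systems with contracting inverses are obtained by composing simple layers. Universality theorems for fading-memory filters [11], [12] do not settle the question. They give stability of the map from data to predictions, which is automatic at finite order. The issue here is stability of the *inverse* map, from prediction errors to outputs. To our knowledge, it was not known whether models with this property can approach the optimal prediction error for general data.

We prove three results.

1. For every stationary ergodic process with square-integrable output, one δISS model is nearly optimal in both prediction and simulation (Theorem 1). It can be built by stacking predictors that each satisfy the constraint of [1]. A single such predictor can lose an arbitrarily large factor even on stable linear systems (Section VI).
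2. For bounded Lipschitz NARX systems with Gaussian noise, any bounded Lipschitz predictor can be converted explicitly into a δISS one with gain at most $\gamma$. Up to logarithmic factors, the conversion adds $\gamma^{-2/3}$ to its excess mean-square error (Theorem 2).
3. If the system is also ergodic, runs in open loop, and has a Lipschitz gradient and a positive Lyapunov exponent, then no model of any order improves the exponent $2/3$ (Theorem 3).

The proofs borrow several known ideas. Cutting time into blocks at rare words is the marker method of ergodic theory [13]. Splitting an invertible map into near-identity layers appears, for static maps, in [14]. The construction for Theorem 2 uses predictive quantization [15] and a change-detection test in the spirit of [16].

The models may have high order and slow decay, and Theorem 1 gives no bound on the depth of the cascade. All errors are measured under the stationary law of the data.

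*Paper organization.* Section II states the problem and Section III develops the tools. Section IV treats unrestricted gain and Section V prescribed gain. Section VI gives examples, and Section VII concludes. Most proofs are in the Appendix.

*Notations.* Sequences are real and indexed by $\mathbb Z$, and $z_{j:i}:=(z_j,\dots,z_i)$. We write $|\cdot|$ for the maximum norm and the induced matrix norm, and $\operatorname{Lip}$ for the corresponding Lipschitz constant. The Euclidean norm is $|\cdot|_2$, and the supremum norm of a function or sequence is $|\cdot|_\infty$. For a random variable, $\|X\|:=(\mathbb EX^2)^{1/2}$. A function is *smooth* if it is $C^2$ and bounded together with its first two derivatives. All σ-algebras are completed. Symbols introduced in a proof are local to it.

## II. Problem Formulation

A *predictor* of order $m\ge1$ is a globally Lipschitz function $f:\mathbb R^{2m+1}\to\mathbb R$. For sequences $y,u$, let
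$$f[y,u]_t:=f(y_{t-m:t-1},u_{t-m:t}),\qquad P_fy:=y-f[y,u].$$
We write $f[y]$ when the input is understood. The model associated with $f$ is the auxiliary system of [1],
$$\Sigma(f):\qquad y_t=f[y,u]_t+e_t,$$
with inputs $u,e$ and state $x_t=(y_{t-m:t-1},u_{t-m:t-1})$. Given two pairs $(y,u)$ and $(y',u')$, we set $\tilde y:=y-y'$, $\tilde u:=u-u'$ and $\tilde e:=P_fy-P_fy'$, where each residual is computed with its own input.

**Definition 1.** A predictor $f$ is *stable* if there are $C\ge1$ and $\alpha\in(0,1)$ such that any two pairs that coincide at all sufficiently negative times satisfy
$$|\tilde y_t|\le C\sup_{s\le t}\alpha^{t-s}|(\tilde e_s,\tilde u_s)|\qquad\forall t\in\mathbb Z.\tag{1}$$
Its *gain* $\Gamma(f)$ is the least $C$ for which (1) holds with $\alpha=1$.

Take two solutions of $\Sigma(f)$ on $t\ge0$ and extend them by zero before time $-m$. Then (1) gives
$$|\tilde y_t|\le C(1+\operatorname{Lip}f)\,\alpha^t|\tilde x_0|+C\max_{0\le s\le t}\alpha^{t-s}|(\tilde e_s,\tilde u_s)|.\tag{2}$$
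Thus $\Sigma(f)$ is δISS in the sense of [1], with exponential decay and linear gains. The property is global and deterministic: it concerns all signals, however unlike the data they are.

Let $f$ be bounded and stable. By (2), the solutions with $e=0$ started at time $-n$ from zero outputs converge as $n\to\infty$. Their limit is the unique sequence $\hat y$ with $P_f\hat y=0$, which we call the *simulation* of $f$. Every free run with the same input converges to it exponentially.

The data are a strictly stationary process $(u,y)$ with $\|y_0\|<\infty$. Let $\mathcal U_t$ be the σ-algebra generated by $(u_s)_{s\le t}$, and $\mathcal F_t$ the one generated by $\mathcal U_t$ and $(y_s)_{s<t}$. The prediction and simulation errors of $f$ are
$$V(f):=\|y_0-f[y]_0\|,\qquad S(f):=\|y_0-\hat y_0\|.$$
No predictor or causal simulator, stable or not, can go below
$$V^\star:=\|y_0-\mathbb E[y_0|\mathcal F_0]\|,\qquad S^\star:=\|y_0-\mathbb E[y_0|\mathcal U_0]\|,$$
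respectively. The *excess error* of $f$ and the *price of stability at gain* $\gamma$ are
$$\mathcal E(f):=V(f)^2-(V^\star)^2=\|f[y]_0-\mathbb E[y_0|\mathcal F_0]\|^2,$$
$$\Delta(\gamma):=\inf\{\mathcal E(f):\ f\text{ stable, of any order},\ \Gamma(f)\le\gamma\}.$$
We address two questions. **(P1)** Can stable models approach $V^\star$ and $S^\star$? **(P2)** How does $\Delta(\gamma)$ behave as $\gamma\to\infty$?

## III. Methodology

### A. Cascades of kernel layers

The *cascade* of $f$ and $g$ applies $g$ to the residuals of $f$:
$$(g\diamond f)[y]:=f[y]+g[P_fy],\qquad\text{so that}\quad P_{g\diamond f}=P_g\circ P_f.$$
It is again a predictor of finite order. The next lemma is proved in Appendix A.

**Lemma 1.**

**A.** *Suppose that, for some $\varrho<1$, $G\ge1$ and $k\ge1$, all pairs satisfy*
$$|\tilde y_t|\le\varrho\,|\tilde y_{t-k:t-1}|+G\,|(\tilde e_{t-k:t},\tilde u_{t-k:t})|\qquad\forall t.$$
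*Then $f$ is stable, with constants depending only on $(\varrho,G,k)$, and $\Gamma(f)\le G/(1-\varrho)$.*

**B.** *A cascade of stable predictors is stable, with constants depending only on theirs.*

**C.** *Let $(u,z)$ be stationary with $\|z_0\|<\infty$, and let $f$ be stable. Then $z_t$ is almost surely a function of $((P_fz)_s,u_s)_{s\le t}$.*

A predictor is *contractive* if its Lipschitz constant in the outputs is less than one. It is then stable by Lemma 1.A.

Fix $\chi\in(0,1)$ and, for each $m$, a kernel $\mathsf k_m$ on $\mathbb R^{2m+1}$ with reproducing kernel Hilbert space $\mathcal H_m$. We require:

- **(K1)** $\mathsf k_m(a,a)-2\mathsf k_m(a,b)+\mathsf k_m(b,b)\le|a-b|_2^2$ for all $a,b$.
- **(K2)** $\mathcal H_m$ is a uniformly dense subspace of the continuous functions vanishing at infinity.

Condition (K1) is the $0$-δviability condition of [1]. The Gaussian kernel $\exp(-|a-b|_2^2/2)$ satisfies both conditions [1], [17].

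**Definition 2.** A *layer* is a function $f\in\mathcal H_m$ with $m\,|f|_{\mathcal H_m}^2\le\chi$.

This is the constraint that [1] uses to guarantee δISS. By (K1) and the Cauchy–Schwarz inequality, a layer is Lipschitz, with constant at most $\sqrt\chi$ in the outputs. Hence every finite cascade of layers is bounded and stable.

We first construct models in a more convenient class, and convert them into cascades of layers afterwards.

**Definition 3.** A predictor $f$ is *deformable* if $f=f_1$ for a family $(f_s)_{s\in[0,1]}$ of predictors of a common order such that $f_0=0$, the map $(s,a)\mapsto f_s(a)$ is smooth, and all $f_s$ satisfy (1) with the same constants.

A smooth contractive predictor is deformable, through $f_s=sf$. Cascades of deformable predictors are deformable, through $g_s\diamond f_s$ and Lemma 1.B.

### B. Gates

A recursion of order $\ell$ forgets its past if it is switched off for $\ell$ consecutive steps. A time-invariant model has no clock, so it must read the switching times from the signal.

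**Definition 4.** An *$\ell$-gate* with span $N$ is a Lipschitz function $\theta:\mathbb R^k\to[0,1]$ such that, for every sequence $z$, the sequence $\theta[z]_t:=\theta(z_{t-k:t-1})$ has $\ell$ consecutive zeros in every interval of $N$ times.

Lemmas 2–4 are proved in Appendix B.

**Lemma 2.** *Let $g$ be a bounded predictor of order $\ell$, and $\theta:\mathbb R^k\to[0,1]$ an $\ell$-gate with span $N$.*

**A.** *For all $(z,u)$, the equation $x=z+\theta[z]\,g[x]$ has exactly one solution. It has the form $x=z+(\theta\star g)[z]$, where $\theta\star g$ is a predictor of order at most $N+k+\ell$, bounded by $|g|_\infty$. This predictor is smooth if $\theta$ and $g$ are.*

**B.** *Let $|g|_\infty\operatorname{Lip}\theta\le1/2$ and $f:=-\theta\star(-g)$, so that $e=P_fy$ is the solution of*
$$e=y-\theta[y]\,g[e].\tag{3}$$
*Then $f$ is stable and $\Gamma(f)\le2+2\operatorname{Lip}g$. If $\theta$ and $g$ are smooth, then $f$ is deformable.*

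Equation (3) is the main device of the article. Read from $y$ to $e$, it has finite memory because of the gate. Read from $e$ to $y$, it is a contraction. Neither direction restricts $\operatorname{Lip}g$.

**Lemma 3.** *Let $d:\mathbb R^k\to\mathbb R$ be 1-Lipschitz, $b>0$ and $L\ge\ell\ge1$. Put $d^j(z)_t:=\min_{1\le i\le j}d(z_{t-i-k+1:t-i})$. There is a smooth $\ell$-gate $\theta$ on $\mathbb R^{L+k-1}$, with span $L+2\ell$ and $\operatorname{Lip}\theta\le1/(2b)$, such that $\theta[z]_t=1$ whenever $d^\ell(z)_t\ge8b$ and $d^L(z)_t\le2b$.*

Call a stationary process $z$ *$b$-aperiodic* if $\mathbb P(|z_0-z_p|>18b)>0$ for every $p\ge1$.

**Lemma 4.** *Let $z$ be stationary, ergodic and $b$-aperiodic. For every $\ell\ge1$ and $\tau>0$, there is a smooth $\ell$-gate $\theta$ with $\operatorname{Lip}\theta\le1/(2b)$ and the following property. With probability at least $1-\tau$, we have $\theta[z']_0=1$ for all sequences $z'$ with $|z'-z|_\infty\le b$.*

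The Lipschitz bound does not deteriorate as $\ell\to\infty$ or $\tau\to0$. This allows corrections of a fixed size $b$ with arbitrary accuracy.

## IV. Stable Models With No Loss of Accuracy

We answer (P1) in three steps.

- **S1.** Subtract the conditional mean from the output in finitely many small portions, each by a stable model.
- **S2.** Assign the simulation while leaving the predictions almost unchanged.
- **S3.** Replace the resulting model by a cascade of layers.

The following proposition subtracts one portion.

**Proposition 1.** *Let $(u,z)$ be stationary and ergodic, with $z$ $b$-aperiodic. Let $D$ be a measurable function of $(z_s)_{s<0}$ and $(u_s)_{s\le0}$ with $|D|\le b$. For every $\tau>0$, there is a deformable $f$ with $\|f[z]_0-D\|\le\tau$.*

*Proof.* By martingale convergence and the density of smooth functions in $L^2$, there is a smooth predictor $\varphi$, of some order $\ell$, with $|\varphi|_\infty\le b$ and $\|\varphi[z]_0-D\|\le\tau/2$.

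Fix $\tau'>0$. Take an $\ell$-gate $\theta_1$ from Lemma 4 with failure probability $\tau'$, and let $g:=\theta_1\star\varphi$. Then $g$ is smooth, is bounded by $b$, and has some order $\ell'$. Take an $\ell'$-gate $\theta_2$ from Lemma 4 with failure probability $\tau'/\ell$. By Lemma 2.B, $f:=-\theta_2\star(-g)$ is deformable.

Let $e:=P_fz$ and $x:=e+g[e]$. By (3) and the definition of $g$,
$$z=e+\theta_2[z]\,g[e],\qquad g[e]=\theta_1[e]\,\varphi[x].$$
In particular $|e-z|_\infty\le b$. So, with probability at least $1-3\tau'$, we have $\theta_1[e]_0=1$ and $\theta_2[z]_t=1$ for $-\ell\le t\le0$. On this event $x_{-\ell:-1}=z_{-\ell:-1}$, and
$$f[z]_0=g[e]_0=\varphi[x]_0=\varphi[z]_0.$$
Both $f$ and $\varphi$ are bounded by $b$, so the claim follows for small $\tau'$. ∎

Propositions 2, 3 and 4, proved in Appendices C, D and E, carry out S1, S2 and S3. In all three, $(u,y)$ is stationary and ergodic with $\|y_0\|<\infty$, and $\epsilon>0$ is arbitrary.

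**Proposition 2.** *There is a deformable $f$ with $V(f)\le V^\star+\epsilon$.*

**Proposition 3.** *Suppose that $S^\star>0$. Let $f$ be deformable, and let $\varsigma$ be a smooth predictor that depends only on the inputs. There is a deformable $f'$ with $V(f')\le V(f)+\epsilon$ whose simulation is exactly $\varsigma[u]$.*

**Proposition 4.** *For every deformable $f$, there is a finite cascade of layers $h$ with $V(h)\le V(f)+\epsilon$ and $S(h)\le S(f)+\epsilon$.*

Together they give the first main result.

**Theorem 1.** *Let $(u,y)$ be stationary and ergodic with $\|y_0\|<\infty$, and let the kernels satisfy (K1) and (K2). For every $\epsilon>0$, there is a finite cascade of layers $h$ such that*
$$V(h)\le V^\star+\epsilon\qquad\text{and}\qquad S(h)\le S^\star+\epsilon.$$
*The model $\Sigma(h)$ has finite order and is globally exponentially δISS.*

*Proof.* Choose a smooth $\varsigma$, depending only on the inputs, with $\|y_0-\varsigma[u]_0\|\le S^\star+\epsilon/2$. If $S^\star=0$, let $f:=\varsigma$. It is deformable and $V(f)=S(f)\le\epsilon/2$. If $S^\star>0$, Propositions 2 and 3 give a deformable $f$ with $V(f)\le V^\star+\epsilon/2$ and $S(f)\le S^\star+\epsilon/2$. In both cases, apply Proposition 4 with tolerance $\epsilon/2$. ∎

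**Remark 1.** In Proposition 3, $\varsigma$ is arbitrary. So when $S^\star>0$, δISS and nearly optimal prediction do not by themselves imply good simulation. A guarantee on simulation that is derived from prediction errors needs a bound on the gain. This motivates (P2).

## V. Stable Models With a Prescribed Gain

**Assumption 1.** The process $(u,y)$ is stationary and
$$y_t=f_\circ[y,u]_t+w_t,$$
where $f_\circ$ is a bounded predictor of order $m$, and $w_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $\mathcal F_t$.

The input may be generated by feedback. If $f_\circ$ is stable, then $\Delta(\gamma)=0$ for $\gamma\ge\Gamma(f_\circ)$. The next theorem, proved in Appendix F, needs no stability of $f_\circ$.

**Theorem 2.** *Let Assumption 1 hold with $|f_\circ|_\infty\le B$. Let $\varphi$ be any predictor of order $m$ with $|\varphi|_\infty\le B$ and $\operatorname{Lip}\varphi\le\Lambda$. There is $C$, depending only on $(m,B,\Lambda,\sigma)$, such that for every $\gamma\ge C$ some stable predictor $f$ of order at most $\gamma^C$ satisfies*
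$$\Gamma(f)\le\gamma,\qquad\mathcal E(f)\le C\,(\log\gamma)^3\big(\gamma^{-2/3}+\mathcal E(\varphi)\big).$$
*In particular, taking $\varphi=f_\circ$ gives $\Delta(\gamma)=O(\gamma^{-2/3}\log^3\gamma)$.*

The construction uses only $\varphi$, the constants $(m,B,\Lambda,\sigma,\gamma)$, and the offset of a quantization grid.

For the converse, let $A_t$ be the Jacobian of the map $y_{t-m+1:t}\mapsto y_{t-m+2:t+1}$ defined by $f_\circ$, evaluated along the data with input and noise held fixed. It is a companion matrix. Put $M_{t,k}:=A_{t+k-1}\cdots A_t$.

**Assumption 2.** The process $(u,y)$ is ergodic and is generated in open loop, meaning that $(w_t)_{t\ge1}$ is independent of $((y_t)_{t\le0},u)$. The predictor $f_\circ$ has a Lipschitz gradient. The top Lyapunov exponent $\lambda_1:=\lim_k k^{-1}\log|M_{0,k}|$ is positive.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\Delta(\gamma)=\gamma^{-2/3+o(1)}\qquad\text{as }\gamma\to\infty.$$

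Theorem 3 is proved in Appendix G. The exponent does not depend on the order, the noise level, the input, or the size of $\lambda_1$.

**Remark 2.** Both proofs follow one balance. A model that typically errs by $\epsilon$ can merge trajectories that start closer than $\epsilon$. Trajectories that start further apart are stretched by the dynamics, so the model must make a large error somewhere between them. With gain $\gamma$, that error persists over a width of order $1/\gamma$. The total is about $\epsilon^2+1/(\epsilon\gamma)$, which is least at $\epsilon\approx\gamma^{-1/3}$.

**Remark 3.** Theorem 2 can be applied after any estimator, such as unconstrained kernel regression, whose output obeys the bounds $B$ and $\Lambda$. If the estimate has excess error at most $r$, with $r$ small, then $\gamma=r^{-3/2}$ gives a δISS model with excess error $O(r\log^3(1/r))$. Under Assumption 2, every stable model of that accuracy has gain at least $r^{-3/2+o(1)}$.

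## VI. Examples

In these examples $u=0$.

*A. One layer does not suffice.* Let $y$ be the stable autoregression $(1-\frac12\mathsf q^{-1})^py=w$, where $\mathsf q^{-1}$ is the delay, $p\ge3$, and $w$ is i.i.d. $\mathcal N(0,\sigma^2)$. The conditional mean has slope $p/2$ in $y_{t-1}$, whereas a layer of any order has slope at most one. Their difference therefore grows at rate at least $p/2-1$ in $w_{t-1}$. Conditioning on $(y_s)_{s<t-1}$ gives $\mathcal E(f)\ge(p/2-1)^2\sigma^2$ for every layer $f$. By Theorem 1, cascading removes this loss.

*B. Deterministic chaos.* Let $y_t=4y_{t-1}(1-y_{t-1})$, with its ergodic arcsine law. Then $V^\star=0$, so globally δISS models predict $y$ one step ahead with arbitrarily small mean-square error. Their free runs converge to a constant, and the chaos is carried by the small residuals.

*C. Noisy chaos.* Let $y$ be the stationary solution of $y_t=a\sin y_{t-1}+w_t$, which is ergodic by Doeblin's condition. Here $\lambda_1=\log a+\mathbb E\log|\cos y_0|$. The density of $y_0$ modulo $\pi$ is bounded independently of $a$. Hence $\lambda_1>0$ for large $a$, and Theorem 3 applies.

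## VII. Concluding Remarks

For stationary ergodic data with square-integrable output, incremental stability places no floor on the prediction or simulation error. The conservatism of the constraint in [1] disappears when constrained predictors are cascaded. A cost appears once the gain is prescribed, and for the noisy chaotic systems of Theorem 3 it decays with exponent $2/3$.

Three problems remain open. The first is whether fitting the layers one at a time, by the convex program of [1], reaches the optimum. The second is the exact rate of $\Delta(\gamma)$ when $f_\circ$ is not stable but $\lambda_1\le0$. The third is the price when the decay rate is prescribed along with the gain.

## Appendix

### A. Proof of Lemma 1

Let $N_t(z):=\sup_{s\le t}\alpha^{t-s}|z_s|$, which is finite for sequences vanishing in the remote past. Inequality (1) holds for all $t$ if and only if $N_t(\tilde y)\le CN_t(\tilde e,\tilde u)$ for all $t$.

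**A.** For $\alpha\in(0,1]$, the hypothesis gives
$$N_t(\tilde y)\le\alpha^{-k}\big(\varrho N_t(\tilde y)+GN_t(\tilde e,\tilde u)\big).$$
Choosing $\alpha<1$ with $\alpha^k>\varrho$ proves stability. Choosing $\alpha=1$ bounds the gain.

**B.** Take the larger of the two decay rates and compose the two inequalities for $N_t$.

**C.** Solve $\Sigma(f)$ from time $t-n$ with zero initial outputs, the true inputs, and $e=P_fz$. By (2) and stationarity, the value at time $t$ converges to $z_t$ in $L^2$ as $n\to\infty$. ∎

### B. Proofs of Lemmas 2, 3 and 4

*1) Lemma 2.* Run the recursion $x_r=z_r+\theta[z]_r\,g[x]_r$ from a time $T\le t-N$, with arbitrary initial values. The interval $[t-N,t-1]$ contains $\ell$ consecutive times at which $x=z$. So $x_t$ depends neither on $T$ nor on the initial values. This proves existence and uniqueness.

Now take $T=t-N$ and zero initial values. By induction, each $x_r-z_r$ is a bounded Lipschitz function of finitely many earlier samples of $z$ and of inputs up to time $r$. The value $x_t-z_t$ involves only $z_{t-N-k:t-1}$ and $u_{t-N-\ell:t}$. If $\theta$ and $g$ are smooth, the same induction shows that $(s,a)\mapsto(\theta\star(sg))(a)$ is smooth for $|s|\le1$. This proves A.

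For B, write (3) as $y=e+\theta[y]g[e]$ and subtract two copies:
$$|\tilde y_t|\le\tfrac12|\tilde y_{t-k:t-1}|+(1+\operatorname{Lip}g)\,|(\tilde e_{t-\ell:t},\tilde u_{t-\ell:t})|.$$
Lemma 1.A applies. The same inequality holds for $f_s:=-\theta\star(-sg)$, $s\in[0,1]$, which gives deformability. ∎

*2) Lemma 3.* The function $a:=\min\{d^\ell-5b,\,5b-d^L\}$ of the last $L+k-1$ samples is 1-Lipschitz. Clip $(a-b/2)/(2b)$ to $[0,1]$, and convolve the result with a mollifier supported in the ball of radius $b/2$. This gives a smooth $\theta$ with $\operatorname{Lip}\theta\le1/(2b)$. It equals $0$ where $a\le0$ and $1$ where $a\ge3b$.

Consider the interval $[T+1,T+L+2\ell]$. If $d(z_{s-k+1:s})\le5b$ for some $s\in[T,T+L+\ell]$, then $\theta[z]$ vanishes on $[s+1,s+\ell]$. Otherwise $d^L>5b$ on $[T+L+1,T+L+\ell]$, and $\theta[z]$ vanishes there. ∎

*3) Lemma 4.* Fix an integer $R\ge2\ell/\tau$. Let $O_k$ be the open set of words $\omega\in\mathbb R^k$ such that, for each $1\le p\le R$, some index $i$ satisfies $|\omega_i-\omega_{i+p}|>18b$. Aperiodicity and ergodicity give $\mathbb P(z_{1:k}\in O_k)\to1$. So, for some $k$, we can choose $\omega\in O_k$ in the support of the law of $z_{1:k}$. Let $d:=|\cdot-\omega|$.

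Two windows shifted by $p\in[1,R]$ cannot both have $d<9b$, since one sample would then be within $9b$ of both $\omega_i$ and $\omega_{i+p}$. By stationarity, $\mathbb P(d(z_{1:k})<9b)\le1/R$. Hence $\mathbb P(d^\ell(z)_0<9b)\le\tau/2$.

Also $\mathbb P(d(z_{1:k})<b)>0$, so ergodicity gives $\mathbb P(d^L(z)_0>b)\le\tau/2$ for large $L$. Outside these two events, every $z'$ within $b$ of $z$ has $d^\ell(z')_0\ge8b$ and $d^L(z')_0\le2b$. Apply Lemma 3. ∎

### C. Proof of Proposition 2

Let $b:=\epsilon/19$. Choose a bounded $\mathcal F_0$-measurable $D$ with $\|y_0-D\|\le V^\star+b$, and an integer $J\ge1$ with $|D|\le Jb$. Starting from $z^0:=y$, we construct residuals $z^j$ of $y$ under deformable predictors such that
$$\|z^j_0-(y_0-jD/J)\|\le jb/J.$$
Each $(u,z^j)$ is stationary and ergodic. By Lemma 1.C, $D$ is a function of $(z^j_s)_{s<0}$ and $(u_s)_{s\le0}$. If $z^j$ is $b$-aperiodic, apply Proposition 1 to $D/J$ with tolerance $b/J$, and let $z^{j+1}$ be the new residual. If the construction reaches $j=J$, the cascade has $V\le V^\star+2b$.

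Otherwise some $z^j$ is not $b$-aperiodic, so $|z^j_0-z^j_{-p}|\le18b$ almost surely for some $p\ge1$. Append the smooth contractive predictor
$$g[z]_t:=\varrho K\tanh(z_{t-p}/K).$$
As $\varrho\uparrow1$ and $K\to\infty$, $g[z^j]_0\to z^j_{-p}$ in $L^2$. For suitable $\varrho$ and $K$, the cascade therefore has $V\le19b=\epsilon$. ∎

### D. Proof of Proposition 3

Let $e:=P_fy$ and $c[u]:=P_f(\varsigma[u])$. Then $c$ is a smooth predictor depending only on the inputs. If $e_0$ were $\mathcal U_0$-measurable, then $y_0$ would be too, by stationarity and Lemma 1.C. Since $S^\star>0$, it follows that
$$3b:=\|e_0-\mathbb E[e_0|\mathcal U_0]\|>0.$$
We may assume $\epsilon\le b$. Choose an integer $J>4|c|_\infty/b$ and put $\zeta^j:=(1-j/J)\,c[u]$.

For each $\ell$, let $\beta_\ell:\mathbb R^\ell\to[0,1]$ be smooth, equal to $1$ at the origin, zero outside the ball of radius $b$, and $(2/b)$-Lipschitz. Such a function is obtained by mollifying a piecewise linear function of $|\cdot|$. Define
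$$g_j[z]_t:=\beta_\ell\big((z-\zeta^j)_{t-\ell:t-1}\big)\,c[u]_t/J,\qquad0\le j<J.$$
For every $\ell$, $g_j$ is smooth and contractive, and $P_{g_j}\zeta^j=\zeta^{j+1}$. Hence $f':=g_{J-1}\diamond\cdots\diamond g_0\diamond f$ is deformable and $P_{f'}(\varsigma[u])=\zeta^J=0$. Its simulation is thus $\varsigma[u]$.

It remains to choose $\ell$ for each $j$. Let $z^0:=e$ and $z^{j+1}:=P_{g_j}z^j$, and suppose that $\|z^j_0-e_0\|\le j\epsilon/J$. Then $\|z^j_0-\zeta^j_0\|\ge2b$, so $|z^j_0-\zeta^j_0|>b$ with positive probability. By ergodicity, $\mathbb P(g_j[z^j]_0\ne0)\to0$ as $\ell\to\infty$. Since $|g_j|_\infty\le b$, a large $\ell$ gives $\|g_j[z^j]_0\|\le\epsilon/J$. This completes the induction. ∎

### E. Proof of Proposition 4

Let $(f_s)$ be the family of Definition 3, of order $m$. Let $D$ bound $|f_s|$, $|\partial_sf_s|$ and the Lipschitz constant of $(s,a)\mapsto\partial_sf_s(a)$. We treat two cases together. In the first, $z:=y$. In the second, $z$ is the simulation of $f$. Put $z^s:=P_{f_s}z$, so that $\partial_sz^s=-(\partial_sf_s)[z]$.

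*1) A vector field.* For $n\ge m$, define a predictor $X_s$ of order $n+m$ as follows. Given $(e,u)$, solve $\Sigma(f_s)$ from time $-n$ with zero initial outputs, call the solution $x$, and set $X_s[e]_0:=(\partial_sf_s)[x]_0$. Then $X_s(a)$ is continuous in $(s,a)$ and bounded by $D$.

By (2), $|X_s[e]_0-X_s[e']_0|\le DC\alpha^{-m}\sum_{i\ge1}\alpha^i|e_{-i}-e'_{-i}|$. So, for jointly stationary $e,e'$,
$$\|X_s[e]_0-X_s[e']_0\|\le D'\|e_0-e_0'\|,\tag{4}$$
where $D'\ge1$ does not depend on $n$ or $s$. Fix $\tau\in(0,1)$. Again by (2), we can choose $n$ so that, in both cases and for all $s$,
$$\|X_s[z^s]_0-(\partial_sf_s)[z]_0\|\le\tau.\tag{5}$$

*2) The layers.* Choose a compact box $\mathcal K\subset\mathbb R^{2(n+m)+1}$ such that, in both cases and with probability at least $1-\tau^2$, it contains $(\zeta_{-n-m:-1},u_{-n-m:0})$ for all $\zeta$ with $|\zeta-z|_\infty\le2D+1$.

By (K2) and uniform continuity on $[0,1]\times\mathcal K$, there are $Y_s\in\mathcal H_{n+m}$, ranging over a finite set, with $|Y_s|_\infty\le D+1$ and $|Y_s-X_s|\le\tau$ on $\mathcal K$. Take $J\ge\max\{2D',D/\tau\}$ so large that every $Y_s/J$ is a layer. Let $h$ be the cascade of the layers $Y_{j/J}/J$, applied in the order $j=0,\dots,J-1$.

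*3) The error.* Let $\zeta^0:=y$ in the first case, and let $\zeta^0$ be the simulation of $h$ in the second. Put $\zeta^{j+1}:=\zeta^j-Y_{j/J}[\zeta^j]/J$. In the second case $\zeta^J=0$ and $|z|_\infty\le D$. So $|\zeta^j-z|_\infty\le2D+1$ in both cases, and
$$\|(Y_s-X_s)[\zeta^j]_0\|\le(2D+2)\tau.$$
Let $r_j:=\|\zeta^j_0-z^{j/J}_0\|$. Combining this bound with (4), (5) and Taylor's formula in $s$ gives
$$|r_{j+1}-r_j|\le\big(D'r_j+(2D+4)\tau\big)/J.$$
Hence the ratio of consecutive values of $r_j+(2D+4)\tau/D'$ lies in $[1-D'/J,\,1+D'/J]$. We have $r_0=0$ in the first case and $r_J=0$ in the second. In both, therefore, $r_j\le\exp(2D')(2D+4)\tau$ for all $j$.

Finally, $|V(h)-V(f)|\le r_J$ in the first case, and $|S(h)-S(f)|\le r_0$ in the second. Take $\tau$ small. ∎

### F. Proof of Theorem 2

Constants $C$ depend only on $(m,B,\Lambda,\sigma)$ and may change between occurrences. Let $\gamma$ be large, and set
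$$\epsilon:=(\gamma^{-1}\log\gamma)^{1/3},\qquad q:=m+1,\qquad L:=q\lceil\epsilon^{-2}\rceil,$$
$$K:=16\sigma\sqrt{\log(1/\epsilon)},\qquad M:=2K+B.$$
Let $\mathbb G$ be a translate of $\epsilon\mathbb Z$, and let $\bar x$ denote $x$ rounded down to $\mathbb G$. Define
$$\psi(x):=\big(2-\epsilon^{-3}\operatorname{dist}(x,\mathbb G)\big)_+\in[0,2].$$
Averaging over translates shows that $\mathbb G$ can be chosen with $\mathbb P(\psi(u_0)>0)\le4\epsilon^2$.

*1) Construction of $g$.* We define a predictor $g$ of order $L$ by specifying $g_t:=g[e,u]_t$ for arbitrary sequences $e,u$. It runs $\varphi$ on quantized signals. Near a quantizer boundary it lowers its output, which raises the later residuals and leads to a restart.

Call $s$ a *reset* if $\bar e_s\ge K$. If $[t-L,t-1]$ contains no reset, let $g_t:=-M$. Otherwise let $s$ be the latest reset in it, and proceed as follows.

- Put $\check y_r=\check u_r:=0$ for $r\le s$. For $r>s$, put $\check u_r:=\bar u_r$, $p_r:=\varphi[\check y,\check u]_r$ and $\check y_r:=p_r+\bar e_r$.
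- The times $s+q,s+2q,\dots$ are *probes*. There is an *alarm* at $t$ if, for some $j\ge1$, some $j$ consecutive probes before $t$ satisfy $\sum\bar e_r\ge K\sqrt j$.
- The samples $e_{s:t-1}$ and $u_{s+1:t}$ are *active*. Let $a_t$ be the largest value of $\psi$ on them.
- Let $c_t:=1$ if there is an alarm. Otherwise let $c_t:=\min\{a_t,1\}$ if $t$ is a probe, and $c_t:=(a_t-1)_+$ if it is not.

Finally, put $g_t:=(1-c_t)p_t-c_tM$. Then $|g_t|\le M$. Since $1-c_t\le2-a_t$, we also have
$$0\le g_t+M\le2M(2-a_t).\tag{6}$$

*2) Lipschitz constant.* Take two arguments at distance $\rho$, with values $g_t$ and $g_t'$. We show that $g_t-g'_t\le2M\epsilon^{-3}\rho$.

If the first argument has no reset, this is clear. If its active samples have the same quantized values in both arguments, then $s$, $p_t$ and the alarm status coincide. The bound then follows from $|a_t-a'_t|\le\epsilon^{-3}\rho$. In the remaining case an active sample is within $\rho$ of $\mathbb G$, so $2-a_t\le\epsilon^{-3}\rho$. The bound then follows from (6) and $g'_t\ge-M$.

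By symmetry, $\operatorname{Lip}g\le2M\epsilon^{-3}$.

*3) Construction of $f$.* There is a constant $C_1$ with $\mathbb P(w_0\ge9M)\ge\epsilon^{C_1}$. Apply Lemma 3 with $k=1$, $d(x)=10M-x$, $b=M$, $\ell=L$, and with $L':=\lceil\epsilon^{-C_1-3}\rceil$ as the longer window. The resulting gate has $\theta[y]_t=1$ if the last $L$ outputs are at most $2M$ and one of the last $L'$ outputs is at least $8M$. The $w_t$ are i.i.d., so
$$\mathbb P(\theta[y]_t\ne1)\le L\epsilon^{128}+\exp(-\epsilon^{-3}).$$
Let $f:=-\theta\star(-g)$. By Lemma 2, $f$ is stable, has order at most $\gamma^C$, and $\Gamma(f)\le2+4M\epsilon^{-3}\le\gamma$.

From now on $e:=P_fy$. Put $\mu_t:=f_\circ[y]_t-\varphi[y]_t$ and $\delta_t:=\varphi[y]_t-f[y]_t$. Then
$$e_t=w_t+\mu_t+\delta_t,\qquad|\delta_t|\le2M,\qquad\mathbb E\mu_t^2=\mathcal E(\varphi).$$
Let $\Omega$ be the event that $\theta[y]=1$ on $[1,L]$ and that $|\sum w_r|\le K\sqrt j/4$ for every progression in $[1,L]$ with step $q$ and $j\ge1$ terms. Each of these at most $L^2$ inequalities fails with probability at most $2\epsilon^8$. Hence $\mathbb P(\Omega^c)\le C\epsilon^4$. On $\Omega$, we have $f[y]_t=g_t$ for $t\in[1,L]$.

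*4) Clean intervals.* Call $t$ *critical* if $\psi(e_t)>0$ or $\psi(u_t)>0$. Call an interval $I\subseteq[1,L]$ *clean* if it has no critical time and $\sum_I\mu_t^2\le1$. We claim that, on $\Omega$, every clean $I$ satisfies
$$\sum_{t\in I}\delta_t^2\le CM^2\log L.\tag{7}$$

A progression in $I$ with step $q$ and $j$ terms has $j\epsilon\le2\sqrt j$. Applying the Cauchy–Schwarz inequality to $\mu$, we get
$$\Big|\sum(\bar e_r-\delta_r)\Big|+j\Lambda\epsilon\le(K/4+3+2\Lambda)\sqrt j\le K\sqrt j/2.\tag{8}$$
The case $j=1$ has two consequences for $t\in I$. If $g_t=-M$, then $\delta_t\ge2K$, so $t$ is a reset. If $c_t=0$, then $|\delta_t|\le2B$, so $t$ is not a reset.

Let $D_r:=c_r(p_r+M)\in[2Kc_r,2Mc_r]$. Then $g_r=p_r-D_r$ and $y_r-\check y_r=e_r-\bar e_r-D_r$. So, if the times $t-m,\dots,t$ lie in $I$ and share the same latest reset,
$$|\delta_t-D_t|=|\varphi[y]_t-p_t|\le\Lambda\big(\epsilon+\max_{1\le i\le m}D_{t-i}\big).\tag{9}$$

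We first show that $I$ contains at most one reset. Suppose that $s<t$ are consecutive resets in $I$. Then $a_r=0$ for $s<r\le t$. There is no alarm at any $r\in(s,t)$, since such an $r$ would be a reset. So $c_r=0$ on $(s,t)$, and (9) gives $|\delta_r|\le\Lambda\epsilon$ at the probes before $t$. By (8), there is no alarm at $t$. Thus $c_t=0$ and $t$ is not a reset, a contradiction.

It therefore suffices to prove (7) for a clean interval $I$ without resets. On such an interval $g_t\ne-M$. So all its times share one latest reset, there is no alarm, and $c_t<1$. Let $t_1<\dots<t_n$ be the probes in $I$. If $n\le3$, then $I$ has at most $4q$ elements and (7) holds.

Suppose $n>3$. The sequence $a_t$ is nondecreasing on $I$ and $a_{t_n}<1$. Hence $c_{t_i}=a_{t_i}$, and $c_t=0$ at all other times of $I$ before $t_n$. By (9), $\delta_{t_i}\ge2Ka_{t_i}-\Lambda\epsilon$ for $i\ge2$. Let $2\le i<n$ and $j:=n-i$. There is no alarm at $t_n$, so (8) gives
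$$K\sqrt j>\sum_{l=i}^{n-1}\bar e_{t_l}\ge2Kj\,a_{t_i}-K\sqrt j/2.$$
Thus $a_{t_i}\le(n-i)^{-1/2}$. For $t\in(t_{i-1},t_i]$ with $3\le i<n$, (9) now gives
$$|\delta_t|\le\Lambda\epsilon+2M(1+\Lambda)(n-i)^{-1/2}.$$
At most $4q$ times of $I$ are not covered by this bound. Summing squares and using $L\epsilon^2\le C$ proves (7).

*5) Conclusion.* Scan $[1,L]$ from the left and split it into maximal clean intervals, possibly empty, separated by single times. Each separating time is critical or ends a stretch with $\sum\mu_t^2>1$. So the number of separating times is at most the number of critical times plus $\sum_{t=1}^L\mu_t^2$.

Given $\mathcal F_t$, the residual $e_t$ is Gaussian with variance $\sigma^2$. The values of its density on a grid of spacing $\epsilon$ sum to at most $1/\epsilon+1/\sigma$. Hence each time is critical with probability at most $C\epsilon^2$. By (7) and stationarity,
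$$L\,\mathbb E\delta_0^2\le CM^2(\log L)\big(1+L\epsilon^2+L\mathcal E(\varphi)\big)+4M^2L\,\mathbb P(\Omega^c).$$
Therefore
$$\mathcal E(f)\le2\mathcal E(\varphi)+2\mathbb E\delta_0^2\le C(\log\gamma)^2\big(\epsilon^2+\mathcal E(\varphi)\big),$$
and the claim follows from the value of $\epsilon$. ∎

### G. Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, we perturb one residual along a short segment. We show that a model more accurate than the bound allows would follow the true dynamics along the whole segment. The dynamics would then stretch part of the segment by more than $\gamma$.

*1) Growth of tangent vectors.* We use the multiplicative ergodic theorem in the following form, valid for stationary ergodic sequences of bounded, possibly singular matrices [18]. Write $M_k:=M_{0,k}$. Almost surely, $(M_k^\top M_k)^{1/(2k)}$ converges to a matrix with nonrandom eigenvalues $\exp\lambda_1\ge\dots\ge\exp\lambda_m\ge0$. If $(v_i)$ is a corresponding orthonormal eigenbasis, then every $v\ne0$ satisfies
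$$k^{-1}\log|M_kv|\to\max\{\lambda_i:v_i^\top v\ne0\}.$$
Let $\lambda_+$ be the smallest positive exponent, and let $\iota:=(0,\dots,0,1)\in\mathbb R^m$.

**Lemma 5.** **A.** *There is $p_0>0$ such that $\mathbb P\big(|M_k\iota|\ge\exp(\lambda_+k/2)\big)\ge p_0$ for all large $k$.*

**B.** *For each $\tau>0$, with probability tending to one as $k\to\infty$, all $v\in\mathbb R^m$ satisfy*
$$|M_kv|\ge\exp(\tau k)|v|\ \Longrightarrow\ |M_{2k}v|\ge\exp(\lambda_+k/2)\,|M_kv|.$$

*Proof.* Let $E_t$ be the subspace of vectors with nonpositive growth rate under $M_{t,k}$. Then $A_tE_t\subseteq E_{t+1}$. If $\iota\in E_0$ almost surely, stationarity gives $M_{-i,i}\,\iota\in E_0$ for $0\le i<m$. By the companion structure, these vectors form a triangular basis. This contradicts $\lambda_1>0$. So $\iota\notin E_0$ with positive probability, which proves A.

For B, let $p$ be the number of positive exponents. The span of the top $p$ right singular vectors of $M_k$ converges to $E_0^\perp=\operatorname{span}(v_1,\dots,v_p)$. So $M_kv_1,\dots,M_kv_p$ span a volume $\exp(k\sum_{i\le p}\lambda_i+o(k))$. The vectors $\exp(-\lambda_ik)M_kv_i$, $i\le p$, thus have norms $\exp(o(k))$ and span a volume $\exp(o(k))$. All singular values of the matrix they form are therefore $\exp(o(k))$. Consequently, uniformly in $v'\in E_0^\perp$,
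$$|M_{2k}v'|\ge\exp(\lambda_+k-o(k))\,|M_kv'|.$$
Now let $v=v'+v''$ satisfy the premise, with $v'\in E_0^\perp$ and $v''\in E_0$. Both $|M_kv''|$ and $|M_{2k}v''|$ are at most $\exp(o(k))|v|$, which is at most $|M_kv|/2$ for large $k$. Hence
$$|M_{2k}v|\ge\tfrac12\big(\exp(\lambda_+k-o(k))-1\big)|M_kv|.$$
So the implication holds almost surely for all large $k$. ∎

*2) Parameters.* Fix $\nu\in(0,1/40)$ and let $N:=\gamma^\nu$. Suppose that, for arbitrarily large $\gamma$, some stable $f$ satisfies
$$\Gamma(f)\le\gamma,\qquad\mathcal E(f)\le\gamma^{-2/3}N^{-41}.\tag{10}$$
Since $\nu$ is arbitrary, it suffices to derive a contradiction. All estimates below are for large $\gamma$.

Let $\Lambda\ge2$ bound the Lipschitz constants of $f_\circ$ and of the Jacobian. Put
$$k:=\lfloor\log N/\log\Lambda\rfloor,\qquad G:=\exp(\lambda_+k/3).$$
Fix an integer $R\ge2$, independent of $\gamma$, with $G^{R/2}\ge\gamma^2$. Then $Q:=N^{1/(2R)}\le G^{1/2}/2$. For $0\le j\le2R$, define
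$$t_j:=1+jk,\qquad r_j:=N^{-8}Q^j\le N^{-7}.$$
Finally, set
$$n:=t_{2R}=O(\log\gamma),\qquad\epsilon:=\gamma^{-1/3},\qquad\rho:=N^4\epsilon,\qquad\kappa:=N^{-12}.$$
Then $\rho\le r_0$, $\epsilon\le\kappa/2$ and $k\ge m$.

*3) The model is accurate along a whole segment.* Let $\mathcal G:=((y_t)_{t\le0},u)$. We use the following fact. If each $\beta_t$ is a function of $\mathcal G$ and $w_{1:t-1}$, then
$$d_{\rm TV}\big((\mathcal G,(w+\beta)_{1:n}),\,(\mathcal G,w_{1:n})\big)\le\frac1{2\sigma}\Big(\sum_{t=1}^n\mathbb E\beta_t^2\Big)^{1/2}.\tag{11}$$
Indeed, the relative entropy is $\sum\mathbb E\beta_t^2/(2\sigma^2)$ by the chain rule, and Pinsker's inequality applies.

For $\xi\in\mathbb R^n$, let $Y(\xi)$ equal $y$ up to time $0$ and satisfy $Y_t=f[Y]_t+\xi_t$ for $1\le t\le n$. Put $\delta_t(\xi):=f_\circ[Y]_t-f[Y]_t$, which depends only on $\mathcal G$ and $\xi_{1:t-1}$. Then
$$Y_t=f_\circ[Y]_t+\xi_t-\delta_t(\xi).\tag{12}$$
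Let $H(\xi):=\max_t|\delta_t(\xi)|$. By (10), $Y_t$ is $\gamma$-Lipschitz in $\xi$. By (12), $H$ is $2\Lambda\gamma$-Lipschitz.

The true residuals $e:=(P_fy)_{1:n}$ satisfy $e_t=w_t+\delta_t(e)$ and $\mathbb EH(e)^2\le n\mathcal E(f)$. Their density given $\mathcal G$ is $\pi(\xi):=\prod_t\phi(\xi_t-\delta_t(\xi))$, where $\phi$ is the $\mathcal N(0,\sigma^2)$ density.

For $x\in[0,\rho]$, let $\xi^x:=w_{1:n}+(x,0,\dots,0)$. Define the events
$$\mathcal A:=\{H(\xi^0)\le\epsilon,\ H(\xi^\rho)\le\epsilon\},\qquad\mathcal B:=\mathcal A\cap\{\max_xH(\xi^x)\le\kappa\}.$$
By (11), the laws of $\xi^0$, $\xi^\rho$ and $e$, jointly with $\mathcal G$, are within $o(1)$ of each other. Since $n\mathcal E(f)/\epsilon^2\to0$, we get $\mathbb P(\mathcal A)\to1$.

Let $T:=\{\xi:\kappa/2\le H(\xi)\le\kappa,\ \sum|\xi_t|\le n^2+1\}$. On $T$, the logarithm of the ratio of the density of $\xi^x$ to $\pi$ is $O(n^2(\kappa+\rho))=o(1)$. So, for every $x$,
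$$\mathbb P(\xi^x\in T)\le2\,\mathbb P(H(e)\ge\kappa/2)\le8n\mathcal E(f)/\kappa^2.$$
Suppose that $\mathcal A\setminus\mathcal B$ occurs and that $\sum_{t=1}^n|w_t|\le n^2$. Then $x\mapsto H(\xi^x)$ crosses $[\kappa/2,\kappa]$, so $\{x:\xi^x\in T\}$ has length at least $\kappa/(4\Lambda\gamma)$. Integrating over $x$ gives
$$\mathbb P(\mathcal A\setminus\mathcal B)\le\frac{32\Lambda\gamma\rho\,n\,\mathcal E(f)}{\kappa^3}+o(1)\le\frac{32\Lambda n}N+o(1).$$
Hence $\mathbb P(\mathcal B)\to1$.

*4) Nested intervals and a reference trajectory.* Put $X_t(x):=Y_{t-m+1:t}(\xi^x)$ and $d_j(I):=\operatorname{diam}X_{t_j}(I)$. Let $I_0:=[0,\rho]$, so that $d_0(I_0)=\rho$. For $1\le j\le2R$, define $I_j$ as follows.

If $d_j(I_{j-1})<r_j$, let $I_j:=I_{j-1}$. Otherwise round $j$ is a *cut*. In that case, divide $I_{j-1}$ from the left into consecutive minimal closed intervals with $d_j=r_j$, and discard the remainder. There are at least $d_j(I_{j-1})/r_j-1$ pieces, and at least one. Let $I_j$ be the leftmost shortest piece.

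In both cases $d_j(I_j)\le r_j$, and $I_j$ is determined by $\mathcal G$ and $w_{1:t_j}$. Define $Z_t:=Y_t(\xi^0)$ for $t\le1$, and $Z_t:=Y_t(\xi^{\min I_j})$ for $t_j<t\le t_{j+1}$.

For $x,x'\in I_0$, write $v_t:=X_t(x)-X_t(x')$ and $\bar H:=\max\{H(\xi^x),H(\xi^{x'})\}$. By (12), $|v_{t+1}|\le\Lambda|v_t|+2\bar H$ for $t\ge1$. Hence
$$|v_{t+i}|\le\Lambda^i(|v_t|+2\bar H).\tag{13}$$
Let $x\in I_j$, and let $t\le n$ satisfy $t_j\le t\le t_j+2k$. Each entry of $Z_{t-m+1:t}$ is the corresponding entry of $X_t(x')$ for some $x'\in I_{\max\{j-1,0\}}$. So, on $\mathcal B$, (13) gives
$$|X_t(x)-Z_{t-m+1:t}|\le N^3(N^{-7}+2\kappa)\le2N^{-4}.\tag{14}$$

By (12), $Z_t=f_\circ[Z]_t+w_t+\beta_t$, where $\beta_t$ is a function of $\mathcal G$ and $w_{1:t-1}$. By (14), $|\beta_t|\le3\Lambda N^{-4}$ on $\mathcal B$. Clip $\beta_t$ at this level and apply (11). Since $\mathbb P(\mathcal B)\to1$, the laws of $(\mathcal G,Z_{1:n})$ and $(\mathcal G,y_{1:n})$ are within $o(1)$ in total variation.

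From now on, evaluate $A_t$ and $M_{t,i}$ along $Z$. Let $\tau:=(\log\Lambda)/(4R)$, so that $2\exp(\tau k)\le Q$. With probability at least $p_0-o(1)$, the following all hold:

- the event $\mathcal B$;
- the inequality of Lemma 5.A, started at $t_0$;
- the implication of Lemma 5.B, started at each $t_j$ with $j\le2R-2$.

Fix such an outcome.

*5) Expansion.* Let $j\le2R-2$ and $x,x'\in I_j$. By (12) and (14), for $t_j\le t<t_{j+2}$,
$$|v_{t+1}-A_tv_t|\le2\Lambda N^{-4}|v_t|+2\bar H.$$
Summing these errors with (13), we obtain for $i\le2k$
$$|v_{t_j+i}-M_{t_j,i}v_{t_j}|\le4kN^{-2}(|v_{t_j}|+2\bar H)+2N^2\bar H\le N^{-1}\big(|v_{t_j}|+N^4\bar H\big).\tag{15}$$
It follows that
$$|v_{t_{j+1}}|\ge Q\max\{|v_{t_j}|,N^4\bar H\}\ \Longrightarrow\ |v_{t_{j+2}}|\ge G\,|v_{t_{j+1}}|.\tag{16}$$
Indeed, under the premise, the right side of (15) is at most $|v_{t_{j+1}}|/2$. So $|M_{t_j,k}v_{t_j}|\ge|v_{t_{j+1}}|/2\ge\exp(\tau k)|v_{t_j}|$. Lemma 5.B and (15) then give
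$$|v_{t_{j+2}}|\ge\tfrac12\big(\exp(\lambda_+k/2)-1\big)|v_{t_{j+1}}|\ge G\,|v_{t_{j+1}}|.$$

We first show that some round $j\le R$ is a cut. Take $x=\rho$ and $x'=0$. Then $v_{t_0}=\rho\iota$ and $N^4\bar H\le\rho$. Lemma 5.A and (15) give $|v_{t_1}|\ge G\rho$. If rounds $1,\dots,R$ contained no cut, iterating (16) would give $d_R(I_{R-1})\ge G^R\rho>r_R$, a contradiction.

Next, let round $j<2R$ be a cut. Choose $x,x'\in I_j$ with $|v_{t_j}|=r_j=Qr_{j-1}$. We have $|v_{t_{j-1}}|\le r_{j-1}$ and $N^4\bar H\le N^{-8}\le r_{j-1}$. By (16), applied at index $j-1$,
$$d_{j+1}(I_j)\ge Gr_j\ge2G^{1/2}r_{j+1}.$$
So round $j+1$ is a cut with at least $G^{1/2}$ pieces.

Each of the rounds $R+1,\dots,2R$ therefore shortens the interval by a factor of at least $G^{1/2}$. Thus $I_{2R}$ has length at most $G^{-R/2}\le\gamma^{-2}$, while $d_{2R}(I_{2R})=N^{-7}$. Since $X_n$ is $\gamma$-Lipschitz, this forces $N^{-7}\le\gamma^{-1}$, which is false. Hence (10) fails for all large $\gamma$. ∎
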